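# Thompson Sampling as the Limiting Bayes Design in a Many-Armed Bandit Problem With Concomitant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian allocation problem with discount factor $\alpha$ is studied in which each of $K$ treatments has an additive covariate. The treatments are independent a priori and have bounded means and variances; their priors and response distributions are otherwise arbitrary. For independent Gumbel or logistic covariates, as $K\to\infty$ with $K^2(1-\alpha)\to0$, we show that (a) the entire sequence of treatments and residual responses produced by the Bayes policy becomes indistinguishable, in total variation, from that produced by Thompson sampling, (b) a closed-form index falls short of the Bayes value by a total amount that tends to zero, and (c) the myopic policy loses at least a constant multiple of $K$ if the treatments share a fixed nondegenerate prior. Weaker forms of (a) and (b) hold for suitably scaled normal covariates, and (a) fails for uniform covariates.

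KEY WORDS: Sequential allocation; Covariates; Thompson sampling; Index policies; Entropy regularization.

## 1. INTRODUCTION AND SUMMARY

Suppose that a long stream of patients must be divided among $K$ treatments. Each patient brings covariates that say how well each treatment suits that patient, but the overall merits of the treatments must be learned from the responses.

There are two classical answers. One is the Bayes policy, which solves a dynamic program in $K$ posterior distributions. Because the covariates change from patient to patient, the index theorem of Gittins (1979) does not apply to it. The other is the rule of Thompson (1933), which draws the unknown merits from the posterior distribution and acts as if the draw were correct. That rule was not derived from any optimization. We show that in a natural many-armed limit the two policies perform the same experiment.

The model is the $K$-armed version of that of Woodroofe (1979). The response of patient $t$ to treatment $i$ is
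$$X_{ti}+U ,\tag{1.1}$$
where the covariate $X_{ti}$ is seen before the assignment and the *residual* $U$ has an unknown mean $\theta_i$. The treatments are independent a priori, the means lie in $[-B,B]$, and the residual variances are bounded. Responses are discounted by $\alpha$; equivalently, the number of patients is geometric with mean $1/(1-\alpha)$. The *record* of the trial is the whole sequence of treatments given and residuals observed.

Let the covariates be independent standard Gumbel or logistic variables, let $K$ be large and $K(1-\alpha)$ small, and put $\eta=K^{-1}+K^2(1-\alpha)$. Our main result is that
$$\bigl\|\,\text{law of the Bayes record}-\text{law of the Thompson record}\,\bigr\|_{\rm TV}\le C\sqrt\eta ,\tag{1.2}$$
uniformly over such priors and response distributions. Moreover, the policy that maximizes the index
$$X_{ti}+\log E\bigl(e^{\theta_i}\mid\text{data}\bigr)\tag{1.3}$$
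loses at most $C\eta$ relative to the Bayes policy. This is the total loss over all patients and all treatments, with no normalization.

The record omits the covariates, so (1.2) does not say that Thompson sampling earns the Bayes value. It says that Thompson sampling tries each treatment with the right probability throughout the trial. The index (1.3) keeps those probabilities, asymptotically, and chooses the right patients. With Gumbel covariates the problem contains the entropy-regularized bandit, in which only the probabilities matter. There, playing Thompson's probabilities is itself optimal to within $C\eta$ (Section 4.2).

The explanation begins with Lemma 1 of Woodroofe (1979). With one new treatment and one standard, the Bayes policy as $\alpha\to1$ uses the new treatment when $X+m>0$, where
$$M(m)=E\,M(\theta),\qquad M(\theta)=E\{(X+\theta)^+\mid\theta\}.$$
If $X$ has a unit exponential tail over the relevant range, then $M'=M$. Hence $m=\log Ee^\theta$, and the new treatment is used with probability $M'(m)=E\,M'(\theta)$. This is the posterior probability that it is better for the next patient. With many treatments, each faces such a problem, with the best of the others as its standard. One-armed solutions ordinarily cannot be combined, because their probabilities need not sum to one. Thompson's probabilities do. The proof consists of showing that the remaining interaction among the treatments is nearly the same under every good policy, however long the trial.

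Most earlier work on this model and its extensions concerns the myopic policy and its variants. See Woodroofe (1979), Sarkar (1991), Goldenshluger and Zeevi (2009), Bastani, Bayati, and Khosravi (2021), and Raghavan et al. (2023).

Thompson sampling is known to attain the Lai–Robbins constant for Bernoulli arms (Kaufmann, Korda, and Munos 2012). Sellke and Valiant (2026) show that with independent arms it makes at most twice as many mistakes as any policy, in expectation. Qu, Namkoong, and Zeevi (2025) ask what it optimizes, and find that it resembles but differs from the solution of a Bellman equation. Singhvi, Zou, and Bhattacharjee (2026) compute its first-order excess over the Bayes regret in a high-dimensional normal model. For regularized and tilted bandits, Ji et al. (2026) and Pedramfar and Ravanbakhsh (2026) give logarithmic regret bounds. We know of no earlier result that identifies the law of the Bayes experiment with Thompson's.

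The cumulant generating function in (1.3) is the score of the K-learning algorithm of O'Donoghue (2021), where it serves as an optimistic bound. O'Donoghue, Osband, and Ionescu (2020) related that algorithm to Thompson sampling. What is new here is the relation of both to the Bayes policy. Our decomposition into one-armed problems is in the spirit of Whittle (1988).

Section 2 gives the model and the conditions, and Section 3 proves the main theorems. Section 4 treats the myopic policy, the regularized problem, and a converse.

## 2. THE ALLOCATION PROBLEM

### 2.1 The Model

For each treatment $i$, let $U_{i1},U_{i2},\dots$ be conditionally iid given an unknown distribution, which has mean $\theta_i\in[-B,B]$ and variance at most $\sigma^2$; here $B>0$. The $K$ unknown distributions are independent, and their priors are arbitrary and may differ. Let $d\le K$ be the number of treatments for which $\theta_i$ is nondegenerate.

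The covariate vectors $X_t=(X_{t1},\dots,X_{tK})$, $t=0,1,\dots$, are iid copies of a vector $X$ with a known density and finite mean. They are independent of the treatments. A *policy* $\delta$ chooses the treatment $A_t$ using $X_t$, the past $\mathcal F_t$, and possibly independent randomization. The $n$th use of treatment $i$ yields the response (1.1) with $U=U_{in}$.

Write $E_t$ for expectation given $\mathcal F_t$, and $n_i(t)$ for the number of uses of $i$ before time $t$. Given $\mathcal F_t$, the treatments remain independent, and treatment $i$ has its conditional law given its first $n_i(t)$ residuals. Also, $(X_t,A_t)$ is conditionally independent of all the means and residuals.

### 2.2 Values and Shortfalls

The *value* and the *loss* of a policy are
$$V(\delta)=E\sum_{t\ge0}\alpha^t(X_{tA_t}+\theta_{A_t}),\qquad \ell(\delta)=\sup_{\delta'}V(\delta')-V(\delta).$$
A Bayes policy is one with $\ell(\delta)=0$. Put $\lambda_i=e^{\theta_i}$ and, suppressing $t$,
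$$\mu_i=E_t\theta_i,\qquad v_i={\rm var}_t\,\theta_i,\qquad w_i=E_t\lambda_i,\qquad \rho_i=\log w_i-\mu_i .$$
For $\lambda\in(0,\infty)^K$, define
$$F(\lambda)=E\max_i(X_i+\log\lambda_i),\qquad P_i(\lambda)=\lambda_i\,\partial_iF(\lambda),$$
where the expectation is over $X$ alone. Then $P_i(\lambda)$ is the probability that $i$ attains the maximum.

Let $p_i=\Pr(A_t=i\mid\mathcal F_t)$ denote the allocation probabilities of the policy under study. The *index policy* $\delta^0$ maximizes (1.3). *Thompson sampling* maximizes $X_{ti}+\tilde\theta_i$, where $\tilde\theta$ is a fresh posterior draw. At the current posterior, their allocation probabilities would be
$$p_i^0=P_i(w)\qquad\text{and}\qquad\tau_i=E_tP_i(\lambda),$$
respectively.

The *shortfall* of $\delta$ is the amount of index that it gives up:
$$\gamma_t=F(w)-E_t(X_{tA_t}+\log w_{A_t})\ge0,\qquad \Gamma=\sum_t\alpha^tE\gamma_t<\infty .$$
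Thus $\Gamma=0$ for $\delta^0$, and for every policy
$$E_t(X_{tA_t}+\theta_{A_t})=F(w)-\gamma_t-\sum_ip_i\rho_i .\tag{2.1}$$

### 2.3 Conditions on the Covariates

We require that each treatment have a share of order $1/K$, and that $F$ be nearly linear in each $\lambda_i$. Let $1/K\le\varepsilon\le1$. We suppose that the following derivatives exist and are continuous, in any order of differentiation, and that on $[e^{-B-1},e^{B+1}]^K$

- **C1:** $1/(C_0K)\le\partial_iF\le C_0/K$;
- **C2:** $|\partial_i^2F|+|\partial_i^3F|\le C_0\varepsilon/K$;
- **C3:** $|\partial_i^k\partial_j^lF|\le C_0\varepsilon^{k+l-2}/K^2$ for $i\ne j$ and $k,l\in\{1,2\}$.

**Proposition 1:** In each of the following cases, C1–C3 hold for all large $K$, with $C_0$ independent of $K$.

(a) The $X_i-\log q_i$ are independent standard Gumbel variables centered to have mean zero, where $q$ is a probability vector and the $Kq_i$ are bounded away from $0$ and $\infty$. Here $\varepsilon=1/K$.

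(b) The $X_i$ are independent standard logistic variables. Here $\varepsilon=1/K$.

(c) $X_i=s\xi_i$, where the $\xi_i$ are iid with a fixed density $e^{-\phi}$ on the line that has a bounded derivative. The function $\phi$ is convex and twice continuously differentiable, and $\phi''/(\phi')^2\to0$ at $+\infty$. The scale is $s=\phi'(b)$, where $\Pr(\xi_1>b)=1/K$. Here $\varepsilon\to0$, and $\varepsilon=1/\log K$ for normal $\xi_i$.

*Proof:* In case (a), $F(\lambda)=\log\sum q_i\lambda_i$ by the logit formula (McFadden 1974), and the conditions follow by differentiation.

In the other cases we may subtract a common constant from the covariates. Let $H$ and $f$ be the resulting distribution function and density, and let $\bar f(x)=e^{-x/2}+e^{-2x}$. We first show that it suffices to have
$$Kf\le C\bar f,\qquad K|f+f'|\le C\varepsilon\bar f,\qquad H(x)^{K-2}\le Ce^{5x},\qquad \inf_{[0,1]}Kf\ge c>0 .\tag{2.2}$$
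We have
$$F(\lambda)=\int\Bigl[1\{x>0\}-\prod_iH(x-\log\lambda_i)\Bigr]dx .$$
The first two derivatives of the $i$th factor with respect to $\lambda_i$ are $-f/\lambda_i$ and $(f+f')/\lambda_i^2$, with $f$ and $f'$ evaluated at $x-\log\lambda_i$. The function $(\bar f+\bar f^2)\min(1,e^{5x})$ is integrable. So we may differentiate under the integral, and we obtain C3 and the upper bounds for $\partial_iF$ and $|\partial_i^2F|$.

When $x-\log\lambda_i\in[0,1]$, each other factor is at least $1-C/K$, which gives the lower bound in C1. Finally, $\partial_i^2F$ is homogeneous of degree $-2$ and continuously differentiable in the other coordinates. It is therefore differentiable in $\lambda_i$, and
$$\lambda_i\partial_i^3F=-2\partial_i^2F-\sum_{j\ne i}\lambda_j\partial_j\partial_i^2F=O(\varepsilon/K).$$

In case (b), take $H(x)=1/(1+e^{-x}/K)$. Then (2.2) follows from $f=H(1-H)$, $f+f'=2f(1-H)$, and $H^{-(K-2)}\ge\binom{K-2}5K^{-5}e^{-5x}$.

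In case (c), let $f$ be the density of $s(\xi_1-b)$, and note that $s$ is bounded away from zero. The function $\psi=-f'/f$ is nondecreasing, $\psi(0)=1$, and $\psi'/\psi^2\to0$ uniformly on each half-line $[-A,\infty)$. Hence $\psi\to1$ locally uniformly, and $f(x)\le f(0)e^{-x}$ everywhere. Since $\int_0^\infty f=1/K$, dominated convergence gives $Kf(0)\to1$. Thus $Kf\le2e^{-x}$, and locally uniformly $Kf\to e^{-x}$ and $K(f+f')\to0$.

Next we bound $f'$ globally. For $x\ge0$, $(\log f\psi)'=-\psi+\psi'/\psi\le-3/4$, so $K|f'|\le2e^{-3x/4}$. Between a mode $x_0$ and $0$, $|f'|\le f$. For $x<x_0$,
$$|f'(x)|\le C/s^2\le Cf(x_0)\le Cf(0)e^{-x}.$$
Therefore $K|f+f'|/\bar f\le Ce^{-|x|/4}$, and this ratio tends to zero uniformly. In the normal case $1-\psi(x)=-x/s^2$ and $s^2\sim2\log K$, which gives the stated rate.

Lastly, $H$ is log-concave and $(K-2)f(-2)\to e^2>5$. So $(\log H^{K-2})'\ge5$ for $x\le-2$, which completes (2.2). ∎

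### 2.4 Some Preliminary Inequalities

Until Section 4.3 we assume C1–C3. The letters $c$ and $C$ denote positive constants that depend only on $B,\sigma,C_0$, unless otherwise stated. Put
$$\beta=1-\alpha,\qquad L=\frac1{K\beta},\qquad\kappa=(\varepsilon^2+K\beta)^{1/2},\qquad\eta=d\kappa^2,\tag{2.3}$$
and assume $\kappa\le1/2$. Thus $L\ge4$ is the expected number of patients per treatment. When $d=K$ and $\varepsilon=1/K$, this $\eta$ is the one in the introduction. By C1, both $p_i^0$ and $\tau_i$ lie between $c/K$ and $C/K$.

Let $Z$ have independent coordinates in a box, and let $\varphi$ be a function on that box. Whenever the derivatives exist,
$$|E\varphi(Z)-\varphi(EZ)|\le\tfrac12\sum_j\|\partial_j^2\varphi\|_\infty{\rm var}\,Z_j,\qquad {\rm var}\,\varphi(Z)\le\sum_j\|\partial_j\varphi\|_\infty^2{\rm var}\,Z_j.\tag{2.4}$$
The first inequality follows from Taylor's theorem by replacing one coordinate at a time. The second follows from the Efron–Stein inequality (Steele 1986). In particular, ${\rm var}_t\lambda_i\le Cv_i$ and $0\le\rho_i\le Cv_i$.

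When a single treatment is under discussion, $\mathcal G_n$ denotes the information in its first $n$ residuals, and $\mu(n),v(n),w(n),\rho(n)$ are the corresponding posterior quantities.

**Lemma 1:** For $n,k\ge0$,
$$E\{v(n+k)\mid\mathcal G_n\}\le\frac{C\,v(n)^{1/4}}{(k+1)^{3/4}},\qquad Ev(n)\le\frac C{n+1},\qquad\sum_{k\ge n}Ev(k)^2\le\frac C{n+1}.$$

*Proof:* Estimate $\theta$ either by $\mu(n)$ or by the average of the next $k$ residuals. This gives $E\{v(n+k)\mid\mathcal G_n\}\le\min\{v(n),\sigma^2/k\}$ for $k\ge1$. Since $v(n)\le B^2$, the first two assertions follow.

Next let $a=B^2+\sigma^2$. Given $\mathcal G_n$, the next residual $U$ has variance at most $a$ and has covariance $v(n)$ with $\theta$. The estimate $\mu(n)+v(n)\{U-\mu(n)\}/a$ shows that
$$E\{v(n+1)\mid\mathcal G_n\}\le v(n)-v(n)^2/a .\tag{2.5}$$
Summation gives the third assertion. ∎

The next lemma says that a policy cannot move its probabilities away from $p^0$ without incurring a shortfall.

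**Lemma 2:** Let $h_i=(\sqrt{p_i}-\sqrt{p_i^0})^2$. Then $\sum_ih_i\le C\gamma_t$, and for any numbers $z_i$,
$$\Bigl|\sum_i(p_i-p_i^0)z_i\Bigr|\le C\Bigl(\frac{\gamma_t}K\sum_iz_i^2\Bigr)^{1/2}+C\gamma_t\max_i|z_i| .\tag{2.6}$$

*Proof:* The function $z\mapsto F(w_1e^{z_1},\dots,w_Ke^{z_K})$ has gradient $p^0$ at zero. By C1–C3, its Hessian has absolute row sums $O(1/K)$ on $[-1,1]^K$. It dominates $E_t(X_{tA_t}+\log w_{A_t}+z_{A_t})=F(w)-\gamma_t+\sum p_iz_i$. Hence, for a constant $C_1$ and all $z\in[-1,1]^K$,
$$\sum_i(p_i-p_i^0)z_i\le\gamma_t+\frac{C_1}K\sum_iz_i^2 .$$
Give $z_i$ the sign of $p_i-p_i^0$ and the magnitude $\min\{K|p_i-p_i^0|/(2C_1),1\}$. Then $\sum|p_i-p_i^0||z_i|\le2\gamma_t$. The first assertion follows because
$$h_i\le\min\{(p_i-p_i^0)^2/p_i^0,\ |p_i-p_i^0|\}.$$
For (2.6), use $|p_i-p_i^0|\le2(p_i^0h_i)^{1/2}+h_i$ and the Schwarz inequality. ∎

Our error terms will be expressed through
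$$u_i=\varepsilon v_i+L^{-3/4}v_i^{1/4},\qquad S_t=\frac1K\sum_iu_i^2,\qquad S=\sum_t\alpha^tES_t .$$
Observe that $u_i\le C\kappa$.

**Lemma 3:** For every policy, $S\le C(\eta+\kappa^2\Gamma)$. Consequently,
$$\sum_t\alpha^tE\bigl\{S_t+(\gamma_tS_t)^{1/2}+\kappa\gamma_t\bigr\}\le C\bigl(\eta+\sqrt{\eta\Gamma}+\kappa\Gamma\bigr).\tag{2.7}$$

*Proof:* Only the $d$ treatments with unknown means contribute to $S$. For one of them, define
$$\chi(n)=2\varepsilon^2v(n)^2+2L^{-3/2}v(n)^{1/2}1\{n<L\}+2v(n)^21\{n\ge L\}.$$
Lemma 1 gives $\sum_nE\chi(n)\le C(\varepsilon^2+1/L)=C\kappa^2$. Since $v^{1/2}\le L^{-1/2}+L^{3/2}v^2$ for all $v\ge0$, we have $(u_i^2-2L^{-2})^+\le\chi(n_i(t))$. Also, $1/K\le Cp_i^0\le C(p_i+h_i)$. Therefore
$$\frac{u_i^2}K\le\frac2{KL^2}+Cp_i\,\chi(n_i(t))+C\kappa^2h_i .\tag{2.8}$$
The discounted sum of the first term on the right is $2/L\le2\kappa^2$. For the second,
$$\sum_tE\,p_i\chi(n_i(t))=E\sum_t1\{A_t=i\}\chi(n_i(t))\le\sum_nE\chi(n)\le C\kappa^2 .$$
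Summing over $i$ and applying Lemma 2 to the third term proves the bound for $S$. The left side of (2.7) is at most $S+\sqrt{\Gamma S}+\kappa\Gamma$, so (2.7) follows. ∎

## 3. THE BAYES POLICY AND THOMPSON SAMPLING

The first theorem shows that the loss of an arbitrary policy is essentially its shortfall.

**Theorem 1:** Assume the model of Section 2.1 and C1–C3. There are constants $\kappa_0>0$ and $C$, depending only on $B,\sigma,C_0$, such that if $\kappa\le\kappa_0$, then every policy satisfies
$$|\ell(\delta)-\Gamma|\le C\bigl(\eta+\sqrt{\eta\Gamma}+\kappa\Gamma\bigr).\tag{3.1}$$
In particular, $\ell(\delta^0)\le C\eta$, and $\Gamma\le2\ell(\delta)+C\eta$ for every policy.

For the second theorem, let $N$ be independent of everything else, with $\Pr(N>t)=\alpha^t$ for $t\ge0$. Let $Q_\delta$ be the law under $\delta$ of the record, that is, of the sequence of treatments and residuals of patients $0,\dots,N-1$. Let $Q_T$ be its law under Thompson sampling. Put
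$$\Delta_t=\sum_i(\sqrt{p_i}-\sqrt{\tau_i})^2,\qquad\Delta(\delta)=\sum_t\alpha^tE\Delta_t .$$

**Theorem 2:** Under the assumptions of Theorem 1, including $\kappa\le\kappa_0$, every policy satisfies
$$\tfrac1{16}\|Q_\delta-Q_T\|_{\rm TV}^2\le\Delta(\delta)\le C\{\ell(\delta)+\eta\}.$$
In particular, $\|Q_\delta-Q_T\|_{\rm TV}\le C\sqrt\eta$ for any Bayes policy.

Cases (a) and (b) of Proposition 1 now give (1.2). In case (c), suppose that $K\to\infty$ and $K(1-\alpha)\to0$. If $d$ is bounded, the two records again merge in total variation. If $d=K$, the loss of $\delta^0$ and the discrepancy $\Delta$ of the Bayes policy are $o(K)$; that is, their totals over the trial tend to zero per treatment.

### 3.1 A One-Armed Identity

By (2.1), we must show that the discounted sum of $F(w)-\sum p_i\rho_i$ depends very little on the policy. We compare it with $K$ one-armed problems, in each of which the means of the other treatments are revealed.

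Fix a treatment $i$, and let $z\in[e^{-B},e^B]^{K-1}$ stand for a value of $\lambda_{-i}=(\lambda_j)_{j\ne i}$. Writing the $i$th argument first, define
$$\pi_n(z)=P_i(w(n),z),\qquad J_n(z)=F(w(n),z)-E\{F(\lambda_i,z)\mid\mathcal G_n\},$$
$$r_n=\pi_n\rho(n)-J_n,\qquad b_n=\frac\beta{\beta+\alpha\pi_n},$$
$$y_n=E\Bigl\{\sum_{k\ge0}r_{n+k}\,b_{n+k}\prod_{m=n}^{n+k-1}(1-b_m)\Bigm|\mathcal G_n\Bigr\},\qquad g_n=\frac{y_n+J_n}{\pi_n}.$$
The expectations are taken with $z$ fixed, using regular conditional distributions. Thus $y_n/\beta$ is the expected discounted cost of a process that, after $n$ observations, pays $r_n$ per period and obtains another observation with probability $\pi_n$.

**Lemma 4:** For $j\ne i$, uniformly in $z$, we have $c/K\le\pi_n\le C/K$ and
$$|\partial_j\pi_n|\le\frac C{K^2},\qquad|\partial_j^2\pi_n|\le\frac{C\varepsilon}{K^2},\qquad|\partial_j^2J_n|\le\frac{C\varepsilon^2v(n)}{K^2},$$
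$$|g_n|+K|\partial_jg_n|\le C\bigl\{\varepsilon v(n)+L^{-3/4}v(n)^{1/4}\bigr\}.$$

*Proof:* The bounds for $\pi_n$ are immediate from C1 and C3. Apply (2.4), in the single variable $\lambda_i$, to $F$, $\partial_jF$, and $\partial_j^2F$. This gives the bound for $\partial_j^2J_n$, and also
$$|J_n|+K|\partial_jJ_n|\le\frac{C\varepsilon v(n)}K,\qquad\text{whence}\qquad|r_n|+K|\partial_jr_n|\le\frac{Cv(n)}K .$$

Next, $c/L\le b_m\le C/L$ and $|\partial_j\log\pi_m|\le C/K$. Furthermore,
$$\partial_j\log b_m=-(1-b_m)\,\partial_j\log\pi_m,\qquad\partial_j\log(1-b_m)=b_m\,\partial_j\log\pi_m .$$
Let $\omega_k$ be the coefficient of $r_{n+k}$ in the definition of $y_n$, and let $s_k=b_n+\dots+b_{n+k-1}\ge ck/L$. Then, with a new constant $c$,
$$\omega_k+K|\partial_j\omega_k|\le\frac CL(1+s_k)e^{-s_k}\le\frac CLe^{-ck/L}.$$
We may therefore differentiate $y_n$ term by term. Lemma 1 gives
$$|y_n|+K|\partial_jy_n|\le\frac{Cv(n)^{1/4}}{KL}\sum_{k\ge0}\frac{e^{-ck/L}}{(k+1)^{3/4}}\le\frac CKL^{-3/4}v(n)^{1/4}.$$
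The bound for $g_n$ follows. ∎

At time $t$, write $\pi^i,J^i,g^i$ for the functions belonging to treatment $i$, with $n=n_i(t)$. They are evaluated at the true $z=\lambda_{-i}$ unless another argument is shown.

**Lemma 5:** For each $i$, the quantity
$$R_i=\sum_t\alpha^tE\bigl\{p_i\rho_i-J^i-(p_i-\pi^i)g^i\bigr\}$$
is the same for all policies.

*Proof:* By definition, $y_n=b_nr_n+(1-b_n)E(y_{n+1}\mid\mathcal G_n)$. Equivalently,
$$\alpha\pi_n\{E(y_{n+1}\mid\mathcal G_n)-y_n\}=\beta(y_n-r_n).$$
Let $Y_t=y_{n_i(t)}(\lambda_{-i})$. Given $\mathcal F_t$ and $\lambda_{-i}$, treatment $i$ is used with probability $p_i$. If it is used, the residual has its conditional law given $\mathcal G_n$, where $n=n_i(t)$. Hence
$$\beta^{-1}E(Y_t-\alpha Y_{t+1}\mid\mathcal F_t,\lambda_{-i})=y_n-\frac{p_i(y_n-r_n)}{\pi_n}=p_i\rho_i-J^i-(p_i-\pi^i)g^i .$$
The $Y_t$ are bounded, so the discounted sum telescopes. It gives $R_i=\beta^{-1}Ey_0(\lambda_{-i})$, which does not involve the policy. ∎

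### 3.2 Proof of Theorem 1

Let $V_0=\beta^{-1}EF(\lambda)-\sum_iR_i$. By (2.1) and Lemma 5,
$$V(\delta)=V_0-\Gamma+\sum_t\alpha^tE(e_{1t}-e_{2t}-e_{3t}),\tag{3.2}$$
where
$$e_{1t}=F(w)-E_tF(\lambda)-\sum_iE_tJ^i,$$
$$e_{2t}=\sum_iE_t\{(p_i^0-\pi^i)g^i\},\qquad e_{3t}=\sum_i(p_i-p_i^0)E_tg^i .$$

To bound $e_{1t}$, replace $w$ by $\lambda$ one coordinate at a time:
$$F(w)-E_tF(\lambda)=\sum_iE_tJ^i(\lambda_1,\dots,\lambda_{i-1},w_{i+1},\dots,w_K).$$
By (2.4) and Lemma 4, the $i$th term differs from $E_tJ^i$ by at most $C\varepsilon^2v_iK^{-2}\sum_jv_j$. Thus
$$|e_{1t}|\le C\Bigl(\frac1K\sum_i\varepsilon v_i\Bigr)^2\le CS_t .$$

To bound $e_{2t}$, note that $p_i^0=\pi^i(w_{-i})$. By (2.4) and Lemma 4,
$$|p_i^0-E_t\pi^i|\le\frac{C\varepsilon}{K^2}\sum_jv_j,\qquad{\rm var}_t\,\pi^i\le\frac C{K^4}\sum_jv_j,\qquad{\rm var}_t\,g^i\le\frac{Cu_i^2}{K^2}\sum_jv_j .$$
The $i$th term of $e_{2t}$ equals $(p_i^0-E_t\pi^i)E_tg^i-{\rm cov}_t(\pi^i,g^i)$. Since $|g^i|\le Cu_i$ and $1/K\le\varepsilon$, its absolute value is at most $Cu_iK^{-2}\sum_j\varepsilon v_j$. Hence
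$$|e_{2t}|\le C\Bigl(\frac1K\sum_iu_i\Bigr)^2\le CS_t .$$

Finally, (2.6) gives $|e_{3t}|\le C\{(\gamma_tS_t)^{1/2}+\kappa\gamma_t\}$. Combining these bounds with (2.7) and (3.2), we find
$$|V_0-V(\delta)-\Gamma|\le C\bigl(\eta+\sqrt{\eta\Gamma}+\kappa\Gamma\bigr).\tag{3.3}$$
If $\kappa_0$ is small enough, the right side is at most $\Gamma/2+C\eta$. Then $V(\delta)\le V_0+C\eta$ for every policy, while $V(\delta^0)\ge V_0-C\eta$. So $V_0$ is within $C\eta$ of the Bayes value, and all the assertions follow from (3.3). ∎

### 3.3 Proof of Theorem 2

By C2 and C3, $|\partial_i^2P_i|\le C\varepsilon/K$ and $|\partial_j^2P_i|\le C\varepsilon/K^2$ for $j\ne i$. So (2.4) gives
$$K|\tau_i-p_i^0|\le C\varepsilon\Bigl(v_i+\frac1K\sum_jv_j\Bigr)\le C\bigl(u_i+S_t^{1/2}\bigr).\tag{3.4}$$
Hence $\sum_i(\sqrt{\tau_i}-\sqrt{p_i^0})^2\le CS_t$. Lemmas 2 and 3 now yield $\Delta\le C(\Gamma+S)\le C(\Gamma+\eta)$, and the upper bound follows from Theorem 1.

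It remains to bound the total variation distance by $4\sqrt\Delta$. Call treatment $i$ *excessive* at time $t$ if $p_i>4\tau_i$. Let $\tilde\delta$ follow $\delta$ until $\delta$ first selects an excessive treatment. At that moment $\tilde\delta$ switches: it discards the selection, and it draws that treatment and all later ones from the current probabilities $\tau$. The two trials coincide before the switch.

If no switch has yet occurred, the conditional probability of one at time $t$ is
$$a_t=\sum_{i\text{ excessive}}p_i\le4\Delta_t .$$
Therefore $\|Q_\delta-Q_{\tilde\delta}\|_{\rm TV}\le4\Delta$.

Before the switch, the allocation probabilities of $\tilde\delta$ are $\tilde p_i=p_i1\{p_i\le4\tau_i\}+a_t\tau_i$. Thus $\tilde p_i/\tau_i-1$ is obtained by centering $p_i1\{p_i\le4\tau_i\}/\tau_i-1$ at its mean under $\tau$. Writing KL for relative entropy, we get
$${\rm KL}(\tilde p\|\tau)\le\sum_i\frac{(\tilde p_i-\tau_i)^2}{\tau_i}\le\sum_{p_i\le4\tau_i}\frac{(p_i-\tau_i)^2}{\tau_i}+\sum_{p_i>4\tau_i}\tau_i\le9\Delta_t .$$
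After the switch this relative entropy is zero.

The vector $\tau$ is a function of the record so far. Given that record and $A_t$, the next residual has the same law under all policies. The chain rule and convexity of relative entropy therefore give ${\rm KL}(Q_{\tilde\delta}\|Q_T)\le9\Delta$. By Pinsker's inequality,
$$\|Q_\delta-Q_T\|_{\rm TV}\le\min\{1,\ 4\Delta+(9\Delta/2)^{1/2}\}\le4\sqrt\Delta .\qquad∎$$

## 4. COMPARISONS AND A CONVERSE

### 4.1 The Myopic Policy

The myopic policy $\delta^m$ maximizes $X_{ti}+\mu_i$. Woodroofe (1979) proved it asymptotically optimal in the one-armed problem. At the precision of Theorems 1 and 2 it is far from optimal.

**Corollary 1:** Assume C1–C3 and that $X_1,\dots,X_K$ are exchangeable. Suppose that all treatments have the same fixed prior, under which $\theta_i$ is nondegenerate. There are $c_1,\kappa_1>0$, depending on this prior as well as on $B,\sigma,C_0$, such that $\ell(\delta^m)\ge c_1K$ and $\Delta(\delta^m)\ge c_1K$ whenever $\kappa\le\kappa_1$.

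*Proof:* In this proof, constants may depend on the prior. Suppose that $\rho(1)=\rho(0)$ almost surely. Then $E\log w(1)=\log Ew(1)$, so $w(1)$ is constant, and hence so is $\mu(1)$. This contradicts (2.5). Thus $\Pr\{|\rho(1)-\rho(0)|\ge a\}\ge a$ for some $a>0$.

Since $F$ is symmetric, interchanging two coordinates and using C2 and C3 shows that $|\partial_iF-\partial_jF|\le C\varepsilon/K$. The myopic probabilities are $p_i=P_i(e^{\mu_1},\dots,e^{\mu_K})$, so
$$\log(p_i^0/p_i)-\log(p_j^0/p_j)=\rho_i-\rho_j+O(\varepsilon).$$
For small $\kappa_1$, it follows that $h_i+h_j\ge c/K$ whenever $|\rho_i-\rho_j|\ge a$.

Every $p_i$ lies in $[c/K,C/K]$, and $K\ge1/\kappa_1$ is large. Let $K\le t\le2K$ and $i\ne j$. Summing over the time of the single use of $j$, we find
$$\Pr\{n_i(t)=0,\ n_j(t)=1,\ |\rho_i-\rho_j|\ge a\}\ge t\,\frac cK\,a\Bigl(1-\frac CK\Bigr)^t\ge c .$$
Averaging over pairs gives $E\sum_ih_i\ge c$. Since $\alpha^{2K}\ge1/2$, we obtain $\sum_t\alpha^tE\sum_ih_i\ge cK$.

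By Lemma 2, $\Gamma\ge cK$, and Theorem 1 gives $\ell(\delta^m)\ge cK-CK\kappa^2$. Because $p_i\ge c/K$, the last term in (2.8) may be omitted, so $S\le C\eta$. Then (3.4) gives $\Delta(\delta^m)\ge cK-CK\kappa^2$. ∎

### 4.2 The Entropy-Regularized Problem

Now remove the covariates. At each time the statistician chooses a probability vector $p$ as a function of the record so far, and $A_t$ is drawn from $p$. The reward is the residual minus ${\rm KL}(p\|q)$, where the reference vector $q$ is as in Proposition 1(a).

If $\theta$ were known, the best $p_i$ would be proportional to $q_ie^{\theta_i}$. Thompson's probabilities are therefore
$$\tau_i=E_t\frac{q_ie^{\theta_i}}{\sum_jq_je^{\theta_j}} .$$
By *playing $\tau$* we mean choosing $p=\tau$, so that the penalty is charged on this averaged vector. Let $\ell_q$ denote loss relative to the Bayes value of the regularized problem.

**Corollary 2:** Let the treatments be as in Section 2.1, take $\varepsilon=1/K$ in (2.3), and let $\kappa$ be sufficiently small. For any policy in the regularized problem, let $D$ be the relative entropy of the law of its record with respect to $Q_T$. Then
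$$|\ell_q-D|\le C\bigl(\eta+\sqrt{\eta D}+\kappa D\bigr).$$
In particular, playing $\tau$ loses at most $C\{K^{-1}+K^2(1-\alpha)\}$.

*Proof:* Introduce the covariates of Proposition 1(a). To a regularized policy associate the policy $\delta$ that maximizes $X_{ti}+\log(p_i/q_i)$. It has allocation probabilities $p$. The expected maximum is $\log\sum p_i=0$, so $E_tX_{tA_t}=-{\rm KL}(p\|q)$. Thus the two policies have the same value and the same law of the record, and $\gamma_t={\rm KL}(p\|p^0)$.

Let $z_i=\log(p_i^0/\tau_i)$. By (3.4), $|z_i|\le C(u_i+S_t^{1/2})$ and ${\rm KL}(p^0\|\tau)\le CS_t$. Also,
$${\rm KL}(p\|\tau)-\gamma_t=\sum_i(p_i-p_i^0)z_i+{\rm KL}(p^0\|\tau).$$
Since $D=\sum_t\alpha^tE\,{\rm KL}(p\|\tau)$, inequalities (2.6) and (2.7) give
$$|D-\Gamma|\le C\bigl(\eta+\sqrt{\eta\Gamma}+\kappa\Gamma\bigr).$$
Hence $\Gamma\le2D+C\eta$, and Theorem 1 gives the assertion with $\ell(\delta)$ in place of $\ell_q$.

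The regularized Bayes value is at most the Bayes value with covariates. Taking $p=\tau$, for which $D=0$, shows that they differ by at most $C\eta$. ∎

Thus, up to the stated error, the price of departing from Thompson sampling is the relative entropy of the departure.

### 4.3 The Necessity of Exponential Tails

Some restriction on the covariates is unavoidable, even when only one mean is unknown. In this subsection we drop C1–C3.

**Theorem 3:** Let $K\to\infty$ with $K(1-\alpha)\to0$. Suppose that
$$G_K(\theta)=K\Pr\Bigl(X_1+\theta>\max_{j>1}X_j\Bigr)$$
converges uniformly on $[-B,B]$ to a positive function $G$. Let $\theta_2=\dots=\theta_K=0$ and $U_{in}=\theta_i$. If the total variation distance between the Bayes and Thompson records tends to zero for every prior of $\theta_1$ on $\{-B,B\}$, then $G(\theta)=ae^{b\theta}$ on $[-B,B]$ for some constants $a,b$.

*Proof:* This is Woodroofe's one-armed problem with covariate $X'=X_1-\max_{j>1}X_j$, and we begin with the argument of his Lemma 1. For fixed $\theta$ let $M(\theta)=E(X'+\theta)^+$, so that $M'=G_K/K$. Put $\bar M=EM(\theta_1)$ and $\mu=E\theta_1$.

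Measure values in excess of the value of never using treatment 1. After its first use, the expected optimal value is $\bar M/\beta$. Before its first use, the optimal value $W\le\bar M/\beta$ satisfies
$$W=E\max(X'+\mu+\alpha\bar M/\beta,\ \alpha W).$$
So a Bayes policy first uses treatment 1 when $X'+m_K>0$, where
$$m_K=\mu+\alpha(\bar M/\beta-W)\qquad\text{and}\qquad\beta W=M(m_K).$$
We have $m_K\ge\mu\ge-B$ and $M(m_K)\le\bar M\le M(B)$. For large $K$, $M$ is strictly increasing on $[-B,\infty)$, so $m_K\le B$. It follows that
$$0\le K\{\bar M-M(m_K)\}\le2BK\beta/\alpha\to0 .$$
Put $I(\theta)=\int_0^\theta G$. Then $m_K\to m$, where $I(m)=EI(\theta_1)$.

Consider the event that none of the first $K$ patients receives treatment 1. Its probability tends to $e^{-G(m)}$ under the Bayes policy, and to $e^{-EG(\theta_1)}$ under Thompson sampling. Since $\Pr(N\ge K)\to1$, the hypothesis forces $G(m)=EG(\theta_1)$.

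As the prior varies, $m$ ranges over $[-B,B]$, while the point $(I(m),G(m))$ stays on the segment joining $(I(-B),G(-B))$ to $(I(B),G(B))$. Hence $G=a+bI$. Since $I'=G$, the theorem follows. ∎

For example, let the covariates be independent and uniform on $[-K,0]$. Then $-\max_{j>1}X_j$ converges in distribution to a unit exponential variable $Z$, with bounded second moments, and $G(\theta)=E(Z+\theta)^+$. This equals $1+\theta$ for $\theta\ge0$, so for some prior the two records do not merge. In each case of Proposition 1 they do merge for these priors, by Theorem 2 with $d=1$.

### 4.4 Limitations

Theorems 1 and 2 require independent treatments with bounded means, and the constants grow with $B$. The covariate distribution must be known, since its scale fixes the unit in which $e^{\theta_i}$ is computed. The theorems concern many treatments and many patients per treatment, and they make no assertion about short trials or about a small number of treatments. We have not shown that either term of $\eta$ is of the best possible order.
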